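\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ti}{_{2,\infty}}
\newcommand{\T}{^{\top}}
\newcommand{\A}{\mathbf A}
\newcommand{\C}{\mathbf C}
\newcommand{\D}{\mathbf D}
\newcommand{\E}{\mathbf E}
\newcommand{\F}{\mathbf F}
\newcommand{\G}{\mathbf G}
\newcommand{\I}{\mathbf I}
\newcommand{\bP}{\mathbf P}
\newcommand{\Q}{\mathbf Q}
\newcommand{\R}{\mathbf R}
\newcommand{\U}{\mathbf U}
\newcommand{\V}{\mathbf V}
\newcommand{\W}{\mathbf W}
\newcommand{\Z}{\mathbf Z}
\newcommand{\e}{\mathbf e}
\newcommand{\bu}{\mathbf u}
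\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\Lam}{\boldsymbol\Lambda}
\newcommand{\Del}{\boldsymbol\Delta}
\newcommand{\bPi}{\boldsymbol\Pi}
\newcommand{\bT}{\boldsymbol\Theta}
\newcommand{\cI}{\mathcal I}
\newcommand{\hI}{\widehat{\mathcal I}}
\newcommand{\ts}{\widetilde\sigma}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\allowdisplaybreaks

\title{A Short Proof of Two-to-infinity Singular Subspace Bounds for Locally Dependent Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work concerns the truncated singular value decomposition of a low-rank matrix whose noise may be arbitrarily dependent inside blocks of each row. Chen, Huang and Gu obtained row-wise bounds for both singular subspaces in this setting, together with an entrywise bound for the reconstructed matrix, and used them to analyze generalized grade-of-membership models. Their proof combines matrix universality with a long sequence of coupled perturbation estimates. We give a short proof of their theorem at full strength. It tracks two scalars, the largest row norms of the noise applied to the empirical right and left singular vectors. These satisfy a contracting pair of linear inequalities, and an exact identity turns the solution into all three bounds. The only concentration tools are the matrix Bernstein inequality and a standard spectral norm bound for independent entries. The argument needs weaker signal and incoherence conditions than the original and removes the condition number from the perturbation bounds. We also recover the uniform error bounds for the model parameters.
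\end{abstract}

\section{Introduction}

Locally dependent observations arise in surveys, where questions are grouped by topic, and in genetics, where nearby markers are correlated. They also arise whenever a categorical response is encoded by several indicator variables. \citet{chg} introduced generalized grade-of-membership (GoM) models for such data and estimated them through a singular value decomposition (SVD). Their guarantees rest on their Theorem~1, a perturbation theorem in the $\ell\ti$ norm for block dependent noise.

Several features make this theorem delicate. It allows sparse noise, it gives different rates for the left and right singular subspaces, and its signal condition contains no logarithmic factor. The original proof derives five norm estimates from the universality theory of \citet{bvh24}. It then compares the population, empirical and leave-out subspaces in the Frobenius and $\ell\ti$ norms, and obtains the entrywise bound from a further analysis of aligned singular vectors and singular values.

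We show that most of this work disappears after a change of unknowns. Let $\E$ be the noise, and let $\U,\V$ hold the empirical singular vectors. We bound
\[
x=\norm{\E\V}\ti \qquad\text{and}\qquad y=\norm{\E\T\U}\ti
\]
before considering any estimation error. These two numbers control the rows of $\U$ and $\V$. They also control how far the singular subspaces move when the noise in one row or one block of columns is erased. The familiar leave-one-out step therefore closes on $x$ and $y$ at once, with one display for each. The three error bounds then follow from the singular vector equations. Universality is not needed either, because the columns of $\E$ can be dealt into submatrices with independent entries.

Section~\ref{sec:setup} sets up the model, and Section~\ref{sec:method} recalls the estimator. Section~\ref{sec:bounds} states the results and compares the proof with earlier ones. Section~\ref{sec:discussion} offers closing comments. Complete proofs are in the Supplementary Material, which follows the references.

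\section{Model Setup}\label{sec:setup}

\subsection{Low-rank Signal and Locally Dependent Noise}

We observe $\R=\R^*+\E\in\mathbb R^{N\times J}$, where $\R^*$ is deterministic of rank $K\ge1$ and $\E$ is centered. Put $d=N\vee J\ge2$. In a generalized-GoM model, $\R^*=\bPi^*\bT^{*\top}$, where the rows of $\bPi^*\in[0,1]^{N\times K}$ sum to one and $\bT^*\in\mathbb R^{J\times K}$. We use the noise model of \citet{chg} unchanged.

\begin{assumption}[Block Dependent Noise]\label{as:noise}
The following conditions hold.
\begin{itemize}
\item[(a)] The set $[J]$ is partitioned into blocks $S_1,\dots,S_L$ of size at most $M$, and the $NL$ vectors $\E_{i,S_l}$ are independent.
\item[(b)] All entries of $\E$ are at most $B$ in absolute value. Alternatively, there is a centered matrix $\E'$ that satisfies (a) and this entry bound, with $\norm{\cov(\E'_{i,:})}\lesssim\norm{\cov(\E_{i,:})}$ and $\Pr(E_{i,j}\ne E'_{i,j})=O(d^{-22})$ for all $i,j$.
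\end{itemize}
\end{assumption}

The noise level is described by
\[
\sigma^2=\max_{i,j}\var(E_{i,j}),\qquad \ts^2=\max_{i,l}\norm{\cov(\E_{i,S_l})}.
\]
The norm of a covariance matrix lies between its largest diagonal entry and its trace, so $\sigma\le\ts\le\sqrt M\sigma$.

\subsection{Notations}

We write $\norm{\cdot}$ for the spectral or Euclidean norm, $\norm{\cdot}\ti$ for the largest Euclidean norm of a row, and $\norm{\cdot}_\infty$ for the largest absolute entry. For a matrix $\A$, $\sigma_k(\A)$ is its $k$-th largest singular value and $\kappa(\A)=\sigma_1(\A)/\sigma_K(\A)$. If $\A$ has orthonormal columns, $\bP_{\A}=\A\A\T$ is the projector onto their span.

Let $\U^*\Lam^*\V^{*\top}$ be the compact SVD of $\R^*$, and let $\U\Lam\V\T$ be the top-$K$ SVD of $\R$. Set $s=\sigma_K(\R^*)$, $\kappa^*=\kappa(\R^*)$, and
\[
a=\norm{\U^*}\ti=\sqrt{\frac{\mu_1K}{N}},\qquad b=\norm{\V^*}\ti=\sqrt{\frac{\mu_2K}{J}},
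\]
which defines the incoherence degrees $\mu_1,\mu_2\ge1$. The relation $f\lesssim g$ means $f\le Cg$ for a constant $C$. In a hypothesis, $f\gg g$ or $g\ll f$ means $f\ge Cg$ for a sufficiently large constant $C$.

\section{The Spectral Estimator}\label{sec:method}

The perturbation theory applies to any rank-$K$ signal. Estimating the GoM parameters requires one more condition.

\begin{assumption}[Pure Subjects]\label{as:pure}
We have $\R^*=\bPi^*\bT^{*\top}$ with $\operatorname{rank}(\bT^*)=K$, and $\bPi^*_{\cI,:}=\I_K$ for some list $\cI$ of $K$ row indices.
\end{assumption}

The estimator of \citet{chg} applies the successive projection algorithm (SPA) to $\U$. In each of $K$ rounds, SPA selects a row of largest norm and projects all rows onto its orthogonal complement. With $\hI$ denoting the selected indices, the estimates are
\[
\widehat\bPi=\U(\U_{\hI,:})^{-1},\qquad \widehat\bT=\V\Lam\U_{\hI,:}\T .
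\]

\section{Uniform Error Bounds}\label{sec:bounds}

\subsection{Singular Subspace Perturbation in the $\ell\ti$ Norm}

\begin{assumption}[Signal Strength and Incoherence]\label{as:signal}
\[
s\gg\sigma\sqrt{MN+J},\qquad MB(a\vee b)\log d\lesssim\sigma .
\]
\end{assumption}

\begin{theorem}[Row-wise Perturbation Under Local Dependence]\label{thm:main}
Let Assumptions~\ref{as:noise} and~\ref{as:signal} hold, and define
\[
\zeta_1=\ts\sqrt{K\log d}+\frac{\sigma^2(MN+J)}{s}\,a,\qquad
\zeta_2=\sigma\sqrt{K\log d}+\frac{\sigma^2(MN+J)}{s}\,b .
\]
Outside an event of probability $O(d^{-10})$, we have $\norm{\E\V}\ti\lesssim\zeta_1$, $\norm{\E\T\U}\ti\lesssim\zeta_2$, and
\begin{align}
\norm{(\U\U\T\U^*-\U^*)\Lam^*}\ti&\lesssim\zeta_1,\label{eq:U}\\
\norm{(\V\V\T\V^*-\V^*)\Lam^*}\ti&\lesssim\zeta_2,\label{eq:V}\\
\norm{\U\Lam\V\T-\R^*}_\infty&\lesssim b\zeta_1+a\zeta_2+\zeta_1\zeta_2/s.\label{eq:R}
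\end{align}
\end{theorem}

The main theorem of \citet{chg} follows by comparing terms.

\begin{corollary}[Theorem 1 of \citealp{chg}]\label{cor:chg}
Let $\R^*=\bPi^*\bT^{*\top}$, let Assumption~\ref{as:noise} hold, and suppose that
\begin{equation}\label{eq:chg}
\sigma_K(\bPi^*)\sigma_K(\bT^*)\gg\kappa^*\sigma(M\sqrt N+\sqrt J),\qquad MB(a\vee b)\log^2d\lesssim\sigma .
\end{equation}
Outside an event of probability $O(d^{-10})$,
\[
\norm{\U\U\T\U^*-\U^*}\ti\lesssim\xi_1,\quad
\norm{\V\V\T\V^*-\V^*}\ti\lesssim\xi_2,\quad
\norm{\U\Lam\V\T-\R^*}_\infty\lesssim\xi_3,
\]
where
\begin{align*}
\xi_1&=\frac{\ts\sqrt{N\log d}}{s}\,a+\frac{\kappa^*\sigma^2J}{s^2}\,a+\frac{\sigma MB\sqrt{MN+J}\,\log d}{s^2}\,b,\\
\xi_2&=\frac{\sigma\sqrt{J\log d}}{s}\,b+\frac{\kappa^*\sigma^2MN}{s^2}\,b+\frac{\sigma B\sqrt{MN+J}\,\log d}{s^2}\,a,\\
\xi_3&=\kappa^*K\sigma\sqrt{\mu_1\mu_2}\sqrt{\frac MJ+\frac1N}\,\log d+MB\Big(\frac{\mu_2K}{J}+\frac{\mu_1K}{MN}\Big)\log d .
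\end{align*}
\end{corollary}

\begin{remark}
The original statement also assumes $K\ll N\wedge L$ and $ML\asymp J$, which we do not use. Compared with Corollary~\ref{cor:chg}, Theorem~\ref{thm:main} has no $\kappa^*$ in its hypotheses or conclusions, replaces $M\sqrt N$ by $\sqrt{MN}$ in the signal condition, and saves a logarithm in the incoherence condition. Its first-order subspace terms are smaller by the factors $\sqrt{\mu_1}$ and $\sqrt{\mu_2}$.
\end{remark}

\begin{remark}
The signal condition in \eqref{eq:chg} is printed with $\gtrsim$ in \citet{chg}, while their proof uses a large constant. The statement fails if the constant is arbitrary. Take $N=J=n$, $M=K=1$, $\bPi^*=\mathbf 1_n$ and $\bT^*=\mathbf 1_n/(2\sqrt n)$. Let the first row of $\E$ consist of independent uniform signs and let the other rows vanish. The signal condition holds with constant $1/4$, and the other hypotheses hold for large $n$. Here $\R/\sqrt n=\e_1\bw\T+\frac12\bu\bu\T$ with $\bu=\mathbf 1_n/\sqrt n$ and $\bw=\E_{1,:}\T/\sqrt n$. Both $\e_1\T\bu$ and $\bw\T\bu$ tend to zero in probability, hence so does $\norm{\U\Lam\V\T/\sqrt n-\e_1\bw\T}$. The entrywise error is then at least $1-o_P(1)$, whereas $\xi_3\to0$.
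\end{remark}

We now place the proof in the literature. Leave-one-out analysis of eigenvectors was developed by \citet{zb} and \citet{afwz}; see \citet{ccfm} for an exposition. Evaluating a $\sin\Theta$ residual at the empirical eigenvectors and closing with a self-bounding inequality are ideas found in \citet{afwz}. Separate left and right bounds appear in \citet{ycf}, and the leave-one-block-out matrices we use are those of \citet{chg}. The expression \eqref{eq:split} for $\U$ is the usual starting point of series expansions \citep{ebw,ctp}. Among later works, \citet{hg} obtain a row-wise linear approximation under block dependence by an inductive leave-one-block-out argument. \citet{lww} use local laws to prove bounds free of the condition number for symmetric noise with independent entries.

Our simplification comes from what is tracked. The original proof follows the error $\V\V\T\V^*-\V^*$, its leave-out versions and their left counterparts, through several rounds of substitution. In our proof a leave-out subspace is never compared with the population subspace. Its distance to the empirical subspace is bounded directly in terms of $x$ or $y$. Estimation errors enter only at the end, through the identity \eqref{eq:identity}. That identity carries the weight $\Lam^*$, so the entrywise bound takes one more line and needs no alignment of singular vectors or singular values.

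Finally, \citet{chg} use universality to show $\norm{\E}\lesssim\ts\sqrt N+\sigma\sqrt J$. We use the cruder estimate $\norm{\E}\lesssim\sigma\sqrt{MN+J}$. It comes from splitting a dependent family into independent subfamilies, a classical device \citep{hoeffding,janson}. Nothing is lost in Corollary~\ref{cor:chg}, since $\norm{\E}$ affects only the second terms of $\zeta_1$ and $\zeta_2$, where \eqref{eq:chg} absorbs the difference.

\subsection{Consequences for Parameter Estimation}

The bound on $\norm{\E\V}\ti$ is exactly what the analysis of SPA requires, so the parameter bounds also have a short derivation.

\begin{theorem}[Theorem 2 of \citealp{chg}]\label{thm:par}
In the setting of Corollary~\ref{cor:chg}, let Assumption~\ref{as:pure} hold and suppose that $\sqrt K\kappa^2(\bPi^*)\sigma_1(\bPi^*)\xi_1\ll1$. Outside an event of probability $O(d^{-10})$, some permutation matrix $\Q$ satisfies
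\[
\norm{\widehat\bPi-\bPi^*\Q}\ti\lesssim\kappa^2(\bPi^*)\sigma_1(\bPi^*)\xi_1,\qquad
\norm{\widehat\bT-\bT^*\Q}_\infty\lesssim\kappa^2(\bPi^*)\xi_3 .
\]
\end{theorem}

\section{Discussion}\label{sec:discussion}

The perturbation theory behind generalized-GoM estimation reduces to two linear inequalities for $\norm{\E\V}\ti$ and $\norm{\E\T\U}\ti$. After truncation, the noise distribution enters only through Lemma~\ref{lem:event}, and the rest of the proof is deterministic. Two extensions seem worth pursuing. One is to allow dependence that decays with distance, as linkage disequilibrium does; erasing a block would then no longer give exact independence. The other is to allow approximately low-rank signals, for which \eqref{eq:split} and \eqref{eq:identity} acquire remainder terms.

\begin{thebibliography}{99}

\bibitem[Abbe et~al.(2020)]{afwz}
Abbe, E., Fan, J., Wang, K., and Zhong, Y. (2020). Entrywise eigenvector analysis of random matrices with low expected rank. \emph{The Annals of Statistics}, 48(3):1452--1474.

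\bibitem[Bandeira and van Handel(2016)]{bvh16}
Bandeira, A.~S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{The Annals of Probability}, 44(4):2479--2506.

\bibitem[Brailovskaya and van Handel(2024)]{bvh24}
Brailovskaya, T. and van Handel, R. (2024). Universality and sharp matrix concentration inequalities. \emph{Geometric and Functional Analysis}, 34:1734--1838.

\bibitem[Cape et~al.(2019)]{ctp}
Cape, J., Tang, M., and Priebe, C.~E. (2019). Signal-plus-noise matrix models: eigenvector deviations and fluctuations. \emph{Biometrika}, 106(1):243--250.

\bibitem[Chen et~al.(2024)]{chg}
Chen, L., Huang, C., and Gu, Y. (2024). Generalized grade-of-membership estimation for high-dimensional locally dependent data. \emph{arXiv:2412.19796}.

\bibitem[Chen et~al.(2021)]{ccfm}
Chen, Y., Chi, Y., Fan, J., and Ma, C. (2021). Spectral methods for data science: A statistical perspective. \emph{Foundations and Trends in Machine Learning}, 14(5):566--806.

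\bibitem[Eldridge et~al.(2018)]{ebw}
Eldridge, J., Belkin, M., and Wang, Y. (2018). Unperturbed: spectral analysis beyond Davis--Kahan. In \emph{Algorithmic Learning Theory}, pages 321--358. PMLR.

\bibitem[Gillis and Vavasis(2014)]{gv}
Gillis, N. and Vavasis, S.~A. (2014). Fast and robust recursive algorithms for separable nonnegative matrix factorization. \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 36(4):698--714.

\bibitem[Hoeffding(1963)]{hoeffding}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58(301):13--30.

\bibitem[Huang and Gu(2025)]{hg}
Huang, C. and Gu, Y. (2025). Covariance projected spectral clustering for high-dimensional anisotropic mixtures: Practical algorithm and optimal rates. \emph{arXiv:2502.02580}.

\bibitem[Janson(2004)]{janson}
Janson, S. (2004). Large deviations for sums of partly dependent random variables. \emph{Random Structures \& Algorithms}, 24(3):234--248.

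\bibitem[Liu et~al.(2026)]{lww}
Liu, F., Wang, K., and Wang, W. (2026). Geometric bias in eigenspace perturbation under random heterogeneous noise. \emph{arXiv:2606.11263}.

\bibitem[Tropp(2012)]{tropp}
Tropp, J.~A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12:389--434.

\bibitem[Wedin(1972)]{wedin}
Wedin, P.-\AA. (1972). Perturbation bounds in connection with singular value decomposition. \emph{BIT}, 12:99--111.

\bibitem[Yan et~al.(2021)]{ycf}
Yan, Y., Chen, Y., and Fan, J. (2021). Inference for heteroskedastic PCA with missing data. \emph{arXiv:2107.12365}.

\bibitem[Zhong and Boumal(2018)]{zb}
Zhong, Y. and Boumal, N. (2018). Near-optimal bounds for phase synchronization. \emph{SIAM Journal on Optimization}, 28(2):989--1016.

\end{thebibliography}

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
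\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\renewcommand{\theproposition}{S.\arabic{proposition}}
\renewcommand{\theHsection}{S.\arabic{section}}
\renewcommand{\theHequation}{S.\arabic{equation}}

\section*{Supplementary Material}

Section~\ref{sec:S1} proves Theorem~\ref{thm:main} and Corollary~\ref{cor:chg}. Section~\ref{sec:S2} proves Theorem~\ref{thm:par}. No result of \citet{chg} is used.

\section{Row-wise Perturbation Bounds Under Local Dependence}\label{sec:S1}

\subsection{Notations and Elementary Facts}

Put
\[
\rho=MB\log d,\qquad \eta=C_1\sigma\sqrt{MN+J},
\]
where the constant $C_1$ is large enough for \eqref{eq:facts} and Lemma~\ref{lem:event}(a) below. Since $a\ge N^{-1/2}$, Assumption~\ref{as:signal} gives $\rho\lesssim\sigma\sqrt N$. Thus
\begin{equation}\label{eq:facts}
\rho(a+b)\lesssim\sigma,\qquad \rho\le\eta/\sqrt M,\qquad \eta\le s/4 .
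\end{equation}
Both $C_1$ and all implied constants depend only on the constants in Assumption~\ref{as:noise}(b) and in the incoherence condition. The constant in the signal condition is chosen last, which makes $\eta/s$ as small as needed.

\paragraph{Reduction to bounded noise.}
In the second case of Assumption~\ref{as:noise}(b), we have $\Pr(\E\ne\E')=O(d^{-20})$. Also $\var(E'_{i,j})\le\sigma^2+B^2\,O(d^{-22})\lesssim\sigma^2$, because $B\lesssim\sigma\sqrt N$. We replace $\E$ by $\E'$ and keep the numbers $\sigma,\ts$. In both cases we may therefore assume
\[
|E_{i,j}|\le B,\qquad \var(E_{i,j})\lesssim\sigma^2,\qquad \norm{\cov(\E_{i,S_l})}\lesssim\ts^2 .
\]

\subsection{Tools for the Proof of Theorem~\ref{thm:main}}

We quote two standard inequalities. The first is Corollary~3.12 and Remark~3.13 of \citet{bvh16}, applied to the symmetric dilation. The second is Theorem~1.6 of \citet{tropp}.

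\begin{proposition}[Spectral norm for independent entries]\label{prop:norm}
Let $\Z\in\mathbb R^{m\times n}$ have independent centered entries bounded in absolute value by $B$, with variances at most $\nu^2$. For a universal constant $C$ and all $t>0$,
\[
\Pr\big(\norm{\Z}\ge C\nu\sqrt{m\vee n}+t\big)\le(m+n)\exp\big(-t^2/(CB^2)\big).
\]
\end{proposition}

\begin{proposition}[Matrix Bernstein inequality]\label{prop:bern}
Let $\Z\in\mathbb R^{m\times n}$ be a finite sum of independent centered matrices of norm at most $\beta$, and let $v\ge\norm{\mathbb E\Z\Z\T}\vee\norm{\mathbb E\Z\T\Z}$. For all $t>0$,
\[
\Pr(\norm{\Z}\ge t)\le(m+n)\exp\Big(-\frac{t^2/2}{v+\beta t/3}\Big).
\]
\end{proposition}

Let $\V^{(i)}$ hold the top $K$ right singular vectors of $\R$ after the noise in row $i$ is set to zero. Let $\U^{[l]}$ hold the top $K$ left singular vectors of $\R$ after the noise in the columns $S_l$ is set to zero. Singular vectors are chosen by a fixed measurable rule, so $\V^{(i)}$ is independent of $\E_{i,:}$ and $\U^{[l]}$ is independent of $\E_{:,S_l}$.

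\begin{lemma}[Concentration]\label{lem:event}
The following bounds hold together with probability $1-O(d^{-10})$:
\begin{itemize}
\item[(a)] $\norm{\E}\le\eta$, and $\norm{\E_{:,j}}\le\eta/\sqrt M$ for all $j$;
\item[(b)] $\norm{\E_{i,:}\V^{(i)}}\lesssim\ts\sqrt{K\log d}+\rho\norm{\V^{(i)}}\ti$ for all $i$;
\item[(c)] $\norm{\E_{:,j}\T\U^{[l]}}\lesssim\sigma\sqrt{K\log d}+\rho\norm{\U^{[l]}}\ti$ for all $l$ and all $j\in S_l$;
\item[(d)] $\norm{\U^{*\top}\E\V^*}\lesssim\rho\sqrt K$.
\end{itemize}
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:event}.}
Order the columns so that each block is an interval, and let $\Z_c$ consist of the columns of $\E$ with index congruent to $c$ modulo $M$. This submatrix has at most $\lceil J/M\rceil$ columns and at most one from each block, so its entries are independent. Recall that $B\sqrt{\log d}\lesssim\sigma\sqrt N$. Proposition~\ref{prop:norm} and a union bound over the at most $J$ nonempty submatrices give, with probability $1-O(d^{-10})$,
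\[
\max_c\norm{\Z_c}\le C_1\sigma\sqrt{N+J/M}=\eta/\sqrt M .
\]
Every column lies in some $\Z_c$, and $\E\E\T=\sum_c\Z_c\Z_c\T$. This proves (a).

Next let $\A$ and $\W$ be deterministic matrices, each with at most $K$ columns, which are orthonormal. Consider
\[
\Z=\A\T\E\W=\sum_{i,l}\A_{i,:}\T\E_{i,S_l}\W_{S_l,:}.
\]
The summands are independent, centered, and of norm at most $MB\norm{\A}\ti\norm{\W}\ti$. Suppose $\var(\bu\T\E\bv)\le\nu^2$ for all unit vectors $\bu$ and $\bv$ in the column spaces of $\A$ and $\W$. For a unit vector $\bw$, each of the at most $K$ coordinates of $\Z\bw$ then has variance at most $\nu^2$, and the same is true for $\Z\T\bw$. Proposition~\ref{prop:bern} with $v=K\nu^2$ gives, with probability $1-O(d^{-11})$,
\begin{equation}\label{eq:bern}
\norm{\A\T\E\W}\lesssim\nu\sqrt{K\log d}+\rho\norm{\A}\ti\norm{\W}\ti .
\end{equation}
Now $\var(\bu\T\E\bv)=\sum_{i,l}u_i^2\,\bv_{S_l}\T\cov(\E_{i,S_l})\bv_{S_l}$. So we may always take $\nu\lesssim\ts\wedge(\sqrt MB)$, and we may take $\nu\lesssim\sigma$ when $\W=\e_j$. Apply \eqref{eq:bern} to the pairs $(\e_i,\V^{(i)})$, $(\U^{[l]},\e_j)$ and $(\U^*,\V^*)$, conditioning on the leave-out matrix in the first two cases. A union bound proves (b), (c) and (d). \qed

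\medskip
From here on we work on the event of Lemma~\ref{lem:event}. Weyl's inequality gives $\sigma_K(\R)\ge s-\eta\ge3s/4$. The next lemma is a form of the theorem of \citet{wedin}, and we include its proof.

\begin{lemma}[Subspace comparison]\label{lem:wedin}
Suppose $\norm{\E-\F}\le\eta$, and let $\U',\V'$ hold the top $K$ singular vectors of $\R-\F$. Then
\[
\delta:=\norm{\bP_{\U}-\bP_{\U'}}\vee\norm{\bP_{\V}-\bP_{\V'}}\le\frac2s\big(\norm{\F\V}\vee\norm{\F\T\U}\big).
\]
Moreover, for all vectors $\bw$ of the appropriate length,
\begin{equation}\label{eq:swap}
\big|\norm{\bw\T\U}-\norm{\bw\T\U'}\big|\le\delta\norm{\bw},\qquad
\big|\norm{\bw\T\V}-\norm{\bw\T\V'}\big|\le\delta\norm{\bw}.
\end{equation}
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:wedin}.}
The matrix $\Z=(\I-\bP_{\U'})(\R-\F)$ satisfies $\Z\V'=\mathbf 0$ and $\norm{\Z}=\sigma_{K+1}(\R-\F)\le\eta$. From $\U\Lam=\R\V$ we get
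\[
(\I-\bP_{\U'})\U\Lam=\Z(\I-\bP_{\V'})\V+(\I-\bP_{\U'})\F\V .
\]
For subspaces of equal dimension, $\norm{(\I-\bP_{\U'})\U}=\norm{\bP_{\U}-\bP_{\U'}}$, and likewise for $\V$. Hence $(s-\eta)\norm{\bP_{\U}-\bP_{\U'}}\le\eta\delta+\norm{\F\V}$. Together with the transposed inequality, this gives $(s-2\eta)\delta\le\norm{\F\V}\vee\norm{\F\T\U}$. Finally, \eqref{eq:swap} holds because $\norm{\bw\T\A}=\norm{\bP_{\A}\bw}$ whenever $\A$ has orthonormal columns. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Part I: Bounding $x=\norm{\E\V}\ti$ and $y=\norm{\E\T\U}\ti$.}
The equation $\U\Lam=\R\V$ reads
\begin{equation}\label{eq:split}
\U=\U^*\C+\E\V\Lam^{-1},\qquad \C=\Lam^*\V^{*\top}\V\Lam^{-1}.
\end{equation}
The same equation shows that $\norm{\C}=\norm{\U-\E\V\Lam^{-1}}\le2$. Therefore, arguing also with $\R\T$,
\begin{equation}\label{eq:rows}
\norm{\U}\ti\le2(a+x/s),\qquad \norm{\V}\ti\le2(b+y/s).
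\end{equation}

Choose a row $i$ attaining $x$. Let $\F$ agree with $\E$ in that row and vanish elsewhere, so that $\norm{\E-\F}\le\eta$ and $\V'=\V^{(i)}$. We have $\norm{\F\V}=x$ and $\norm{\F\T\U}\le\eta\norm{\U}\ti$. Lemma~\ref{lem:wedin} and \eqref{eq:rows} thus give $\delta\lesssim(x+\eta a)/s$. Apply \eqref{eq:swap} to $\E_{i,:}\T$, then Lemma~\ref{lem:event}(b), then \eqref{eq:swap} to the coordinate vectors:
\begin{equation}\label{eq:x}
\begin{aligned}
x\le\norm{\E_{i,:}\V^{(i)}}+\eta\delta
&\lesssim\ts\sqrt{K\log d}+\rho\norm{\V}\ti+(\rho+\eta)\delta\\
&\lesssim\zeta_1+(\rho y+\eta x)/s .
\end{aligned}
\end{equation}
The last step uses \eqref{eq:rows}, $\rho b\lesssim\sigma$ and $\rho\le\eta$.

Choose a column $j\in S_l$ attaining $y$. Let $\F$ now agree with $\E$ in the columns $S_l$ and vanish elsewhere, so that $\norm{\E-\F}\le\eta$ and $\U'=\U^{[l]}$. Since $|S_l|\le M$, we have $\norm{\F\T\U}\le\sqrt My$ and $\norm{\F\V}\le\eta\norm{\V_{S_l,:}}\le\eta\sqrt M\norm{\V}\ti$. This time $\delta\lesssim\sqrt M(y+\eta b)/s$. The factor $\sqrt M$ is harmless, because both $\rho$ and $\norm{\E_{:,j}}$ are at most $\eta/\sqrt M$. The same steps with Lemma~\ref{lem:event}(c) give
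\begin{equation}\label{eq:y}
\begin{aligned}
y\le\norm{\E_{:,j}\T\U^{[l]}}+\frac{\eta\delta}{\sqrt M}
&\lesssim\sigma\sqrt{K\log d}+\rho\norm{\U}\ti+\Big(\rho+\frac{\eta}{\sqrt M}\Big)\delta\\
&\lesssim\zeta_2+(\rho x+\eta y)/s .
\end{aligned}
\end{equation}

As $\rho\le\eta$ and $\eta/s$ is small, adding \eqref{eq:x} and \eqref{eq:y} yields $x+y\lesssim\zeta_1+\zeta_2$. By \eqref{eq:facts} and $\ts\le\sqrt M\sigma$, the cross terms then satisfy
\[
\frac{\rho(x+y)}{s}\lesssim\frac{\rho\sqrt M}{s}\,\sigma\sqrt{K\log d}+\frac{\eta^2}{s^2}\,\rho(a+b)\lesssim\sigma\sqrt{K\log d}\le\zeta_1\wedge\zeta_2 .
\]
Returning to \eqref{eq:x} and \eqref{eq:y} and absorbing $\eta x/s$ and $\eta y/s$, we obtain $x\lesssim\zeta_1$ and $y\lesssim\zeta_2$.

\paragraph{Part II: Bounding the three errors.}
Lemma~\ref{lem:wedin} with $\F=\E$ gives
\[
\norm{\bP_{\U}-\bP_{\U^*}}\vee\norm{\bP_{\V}-\bP_{\V^*}}\le2\eta/s\le1/2 .
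\]
In particular $\norm{(\V^{*\top}\V)^{-1}}\le2$. By Lemma~\ref{lem:event}(d), we also have
\begin{equation}\label{eq:core}
\norm{\U\T\E\V}=\norm{\bP_{\U}\E\bP_{\V}}\le\norm{\bP_{\U^*}\E\bP_{\V^*}}+4\eta^2/s\lesssim\rho\sqrt K+\eta^2/s .
\end{equation}
Substituting $\R=\U^*\Lam^*\V^{*\top}+\E$ into $(\I-\bP_{\U})\R\V=\mathbf 0$ gives the identity
\begin{equation}\label{eq:identity}
(\U\U\T\U^*-\U^*)\Lam^*=(\E\V-\U\U\T\E\V)(\V^{*\top}\V)^{-1}.
\end{equation}
By \eqref{eq:rows}, \eqref{eq:core} and $\norm{\U\T\E\V}\le\eta$, its $\ell\ti$ norm is at most
\[
2x+4(a+x/s)\norm{\U\T\E\V}\lesssim x+a\rho\sqrt K+a\eta^2/s\lesssim x+\sigma\sqrt K+a\eta^2/s\lesssim\zeta_1 .
\]
This is \eqref{eq:U}. The same computation for $\R\T$ gives the bound $y+\sigma\sqrt K+b\eta^2/s\lesssim\zeta_2$, which is \eqref{eq:V}. Finally, $\U\Lam\V\T=\bP_{\U}\R$, so
\[
\U\Lam\V\T-\R^*=\U(\E\T\U)\T+(\U\U\T\U^*-\U^*)\Lam^*\V^{*\top}.
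\]
By the Cauchy--Schwarz inequality, \eqref{eq:rows} and \eqref{eq:U}, each entry is $O\big((a+\zeta_1/s)\zeta_2+\zeta_1b\big)$. This is \eqref{eq:R}. \qed

\subsection{Proof of Corollary~\ref{cor:chg}}

Since $s\ge\sigma_K(\bPi^*)\sigma_K(\bT^*)$, condition \eqref{eq:chg} implies Assumption~\ref{as:signal}. It also gives $\sigma^2MN/s\lesssim\sigma\sqrt N$ and $\sigma^2J/s\lesssim\sigma\sqrt J$. Using $\sqrt K\le a\sqrt N$ and $\sqrt K\le b\sqrt J$, we find
\begin{equation}\label{eq:compare}
\begin{aligned}
\zeta_1&\lesssim a\big(\ts\sqrt{N\log d}+\sigma^2J/s\big)\lesssim a\eta\sqrt{\log d},\\
\zeta_2&\lesssim b\big(\sigma\sqrt{J\log d}+\sigma^2MN/s\big)\lesssim b\eta\sqrt{\log d}.
\end{aligned}
\end{equation}
The middle expressions are at most $s\xi_1$ and $s\xi_2$. As $\norm{(\Lam^*)^{-1}}=1/s$, the first two claims follow from \eqref{eq:U} and \eqref{eq:V}. By \eqref{eq:compare}, the right side of \eqref{eq:R} is at most a constant times
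\begin{equation}\label{eq:xi3}
ab\eta\log d=C_1K\sigma\sqrt{\mu_1\mu_2}\sqrt{\frac MJ+\frac1N}\,\log d\lesssim\xi_3/\kappa^*,
\end{equation}
which proves the third claim. \qed

\section{Proof of the Parameter Error Bounds}\label{sec:S2}

As in \citet{chg}, we rely on the robustness of SPA. The following is Theorem~3 of \citet{gv}, written for rows.

\begin{proposition}[Robustness of SPA]\label{prop:spa}
Let $K\ge2$ and $\U=\bPi\G+\Del$. Assume that $\G\in\mathbb R^{K\times K}$ is invertible, and that $\bPi$ is nonnegative, has row sums at most one, and contains every row of $\I_K$. Put $g=1+80\norm{\G}\ti^2/\sigma_K^2(\G)$. If
\[
g\norm{\Del}\ti<\sigma_K(\G)\min\Big\{\frac1{2\sqrt{K-1}},\frac14\Big\},
\]
then the output $\hI$ of SPA satisfies $\norm{\U_{\hI,:}-\Q\T\G}\ti\le g\norm{\Del}\ti$ for some permutation matrix $\Q$.
\end{proposition}

\paragraph{Proof of Theorem~\ref{thm:par}.}
Write \eqref{eq:split} as $\U=\bPi^*\G+\Del$, with $\G=\bT^{*\top}\V\Lam^{-1}$ and $\Del=\E\V\Lam^{-1}$. Then $\norm{\Del}\ti\lesssim\zeta_1/s\lesssim\xi_1$ and $\norm{\Del}\le1/2$. The singular values of $\bPi^*\G=\U-\Del$ therefore lie in $[1/2,3/2]$, which gives
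\[
\sigma_K(\G)\ge\frac1{2\sigma_1(\bPi^*)},\qquad \kappa(\G)\le3\kappa(\bPi^*).
\]
Hence $g\lesssim\kappa^2(\bPi^*)$, and the hypothesis on $\xi_1$ lets us apply Proposition~\ref{prop:spa}. (For $K=1$ its conclusion is immediate, since $\bPi^*=\mathbf 1_N$.) Relabel the profiles so that $\Q=\I$, and put $\D=\U_{\hI,:}-\G$. Then
\[
\norm{\D}\ti\lesssim\kappa^2(\bPi^*)\zeta_1/s,\qquad \norm{\D}\le\sqrt K\norm{\D}\ti\le\frac1{4\sigma_1(\bPi^*)},
\]
so $\norm{(\U_{\hI,:})^{-1}}\le4\sigma_1(\bPi^*)$. Using $\U_{\cI,:}=\G+\Del_{\cI,:}$ and $\R^*_{\cI,:}=\bT^{*\top}$, we can write the two errors as
\begin{align*}
\widehat\bPi-\bPi^*&=(\Del-\bPi^*\D)(\U_{\hI,:})^{-1},\\
(\widehat\bT-\bT^*)\T&=(\U\Lam\V\T-\R^*)_{\cI,:}+(\D-\Del_{\cI,:})\Lam\V\T .
\end{align*}
Each row of $\bPi^*\D$ is a convex combination of rows of $\D$, so the first line gives the bound for $\widehat\bPi$. In the second line, the first term has entries $O(\xi_3)$ by Corollary~\ref{cor:chg}. For the other term, $\norm{\Lam}\le2\kappa^*s$, and \eqref{eq:rows} and \eqref{eq:compare} give $\norm{\V}\ti\lesssim b\sqrt{\log d}$. By \eqref{eq:compare} and \eqref{eq:xi3}, its entries are bounded by a constant times
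\[
\kappa^2(\bPi^*)\,\kappa^*\zeta_1b\sqrt{\log d}\lesssim\kappa^2(\bPi^*)\,\kappa^*ab\eta\log d\lesssim\kappa^2(\bPi^*)\xi_3 .
\]
This proves the bound for $\widehat\bT$. \qed

\end{document}
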